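# The Price of Monotonicity: Sharp Rates for Sparse Optimal Transformations under a Computing Budget

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how a limit on computing time affects estimation of the optimal monotone transformation of a response, with no regression model, eigengap or pilot estimate. With $n$ observations and $s$ relevant predictors among $p$ orthonormal ones, a loss in $R^2$ of order $\sqrt{s\log(np)/n}$ is attainable. A time budget $T$ adds a term $T^{-\Theta(1/s)}(\log T)^{-2}$ in general, and $T^{-\Theta(1/s)}\exp\{-\Theta(\sqrt{\log T})\}$ for sub-Gaussian predictors. We construct estimators attaining these terms and prove matching lower bounds under the Gap Exponential Time Hypothesis and the Exponential Time Hypothesis, respectively. In particular, no polynomial-time estimator has a polynomial rate when $s\to\infty$, even for independent uniform predictors. We also give an approximation scheme of optimal complexity for the penalized sample problem, and show that the concordant monotone correlation is NP-hard to compute.

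## CCS CONCEPTS

•**Mathematics of computing → Regression analysis;** •**Theory of computation → Problems, reductions and completeness;**

## KEYWORDS

Alternating conditional expectation, computational lower bound, minimax rate, monotone transformation, sparsity

## 1 INTRODUCTION

Transforming the response is one of the oldest ways to simplify a regression. Let $Y$ be a response and $\mathbf X=(X_1,\ldots,X_p)$ a vector of predictors. Kruskal [16] proposed choosing the monotone function $h$ for which $h(Y)$ is best explained by an additive fit. Breiman and Friedman [6] studied the general problem

$$\min_{h,f_1,\ldots,f_p}\ \mathbb E\Big\{h(Y)-\sum_{j=1}^p f_j(X_j)\Big\}^2\quad\text{s.t.}\quad \mathbb Eh(Y)=0,\ \ \mathbb Eh^2(Y)=1. \tag{1}$$

Without a shape constraint this is an eigenvalue problem, which their Alternating Conditional Expectation (ACE) algorithm solves. The SPOT method of Huang and Zhu [12] requires $h$ to be monotone, for interpretation and prediction, and adds a sparsity penalty so that $p$ may be large.

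The monotone problem leaves two basic questions unanswered. Firstly, it is not known whether it can be solved efficiently. Alternating algorithms come with no guarantee of optimality [9, 12], and local maxima occur even for two variables [14]. For that case, Etesami and Gohari [10] gave an exponential-time algorithm and posed its complexity as an open problem. Secondly, the theory in [12] assumes a transformation model and an accurate pilot estimate of the optimal $h$. Yet the method is intended for exploratory analysis, in which neither is available.

In this article we answer the two questions together, by finding the accuracy that can be guaranteed in time $T$. When the number $s$ of relevant predictors is at least $\log n$, the best polynomial-time rate is $(\log n)^{-2}$, although a polynomial rate is statistically attainable. For sub-Gaussian predictors the best polynomial-time rate is $\exp\{-\Theta(\sqrt{\log n})\}$, and a polynomial rate costs time $n^{\Theta(\log n)}$. The lower bounds rest on standard worst-case hypotheses about satisfiability. They apply to every algorithm, including one that only estimates the optimal value.

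Several lines of work are related. Barbarino et al. [2] proved that cone-constrained singular values are NP-hard to compute for orthants and general cones, but did not treat approximation. Deshpande et al. [7] and Yi and Neykov [22] studied the recovery of a leading eigenvector known to lie in a cone. Gaps between statistical and computational limits are known for sparse principal components [3], sparse regression [23] and specially constructed concept classes [5].

We use several existing ideas. These are the slicing matrix of Li [17], the entropy of monotone functions [4, 11], and the enumeration of the nonconvex directions of a quadratic program [21]. Our encoding of discrete choices by polygons adapts the reduction of Knauer et al. [15] for norm maximization. Splitting $m$ Boolean variables into groups of size $\sqrt m$ is familiar from quasi-polynomial lower bounds [1].

Two steps are new. Firstly, we embed a polytope into the monotone transformations of one response, with a loss that matches the entropy bound. This can be done with exactly independent predictors. Secondly, we show that sub-Gaussian predictors leave only $O(\log(1/\varepsilon))$ nonconvex directions at accuracy $\varepsilon$, however large $s$ is.

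Section 2 fixes the setting. Section 3 describes the estimator, and Section 4 states the theorems. Section 5 constructs the hard examples, and Section 6 closes with open questions. All proofs are in the supplementary materials that follow the references.

## 2 NOTATIONS AND ASSUMPTIONS

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for an $L^2$ or operator norm. The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend at most on the constants in Assumption 2.

The coordinates of $\mathbf X$ may be raw predictors or basis functions of predictors. Let $R^2(h)$ be the squared multiple correlation of $h(Y)$ with $\mathbf X$, taken to be zero for constant $h$. Define

$$R_*^2=\sup_{h\text{ nondecreasing}}R^2(h),\qquad \mathcal E(h)=R_*^2-R^2(h).$$

Thus $\mathcal E(h)$ is the excess value of the monotone version of (1), after standardizing $h$ and fitting the coefficients of $\mathbf X$. Requiring $h$ to be smooth, without a fixed bound on its derivatives, does not change $R_*^2$. For centered orthonormal predictors,

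$$R^2(h)=|\beta(h)|^2/V(h),\qquad \beta(h)=\mathbb E[h(Y)\mathbf X],\quad V(h)=\operatorname{Var}h(Y). \tag{2}$$

Assumption 1:

(A) $\mathbb E\mathbf X=0$, $\mathbb E\mathbf X\mathbf X^T=I_p$, and $Y$ has a density on $[0,1]$ with values in $[1/2,2]$.

(B) $\mathbb E(X_j\mid Y)=0$ for all $j$ outside an unknown set $S$ of size at most $s$.

(C) $R_*^2\ge1/32$, and it is attained by a standardized nondecreasing $h^*$ with $|h^*|\le2$.

(D) $\mathbb E\exp(u^T\mathbf X)\le\exp(|u|^2/2)$ for all $u\in\mathbb R^p$.

Let $\mathcal P(p,s)$ be the class of distributions satisfying (A)–(C), and $\mathcal G(p,s)$ the subclass satisfying (D). The density condition fixes a scale for $Y$, on which $R_*^2$ does not depend. Condition (B) holds when the predictors are independent and $Y$ depends on $s$ of them. Condition (D) holds for independent standardized uniform or Gaussian predictors.

An *estimator* is a single randomized algorithm that receives $(n,p,s)$ and an i.i.d. sample. It may read any observation to any precision, at unit cost per bit. It returns a nondecreasing piecewise polynomial $\hat h$, listing its rational knots and coefficients. Our estimators use convex programs and eigendecompositions only to inverse-polynomial accuracy, and we suppress these rounding errors.

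A *formula* is a conjunction of clauses, each with at most three literals, on $m$ Boolean variables that each occur in at most $D$ clauses. For $0<\gamma\le1$, it is *$\gamma$-unsatisfiable* if every assignment violates at least $\gamma m$ clauses. An unsatisfiable formula is $1/m$-unsatisfiable.

Assumption 2:

(ETH) For some $D$ and $c_*>0$, no bounded-error randomized algorithm decides satisfiability in time $O(2^{c_*m})$.

(Gap-ETH) For some $D$, $\gamma$ and $c_*>0$, no such algorithm distinguishes satisfiable from $\gamma$-unsatisfiable formulas in time $O(2^{c_*m})$.

These are the standard bounded-occurrence, randomized forms of the Exponential Time Hypothesis [13] and its gap version [8, 19]. They are used only for lower bounds.

## 3 GLOBALLY OPTIMAL TRANSFORMATIONS

### 3.1 Slicing the Response

Fix $\delta\in[n^{-1/4},1/2]$, and divide $[0,1]$ into $q=\lceil\delta^{-4}\rceil$ equal slices $I_1,\ldots,I_q$. Put

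$$\pi_i=\mathbb P(Y\in I_i),\qquad b_i=\mathbb E[\mathbf X\,1\{Y\in I_i\}],\qquad \Sigma=\sum_i b_ib_i^T/\pi_i.$$

LEMMA 3.1. *Under (A),*

$$\sum_i\pi_i=1,\qquad \frac1{2q}\le\pi_i\le\frac2q,\qquad \sum_i b_i=0,\qquad \Sigma\preceq I. \tag{3}$$

*If (D) also holds, then*

$$\operatorname{tr}\Sigma\le2\log q. \tag{4}$$

Both conditions are convex in $(\pi,b)$. We estimate the partial sums $\sum_{l\le i}\pi_l$ and $\sum_{l\le i}b_l$ coordinatewise by medians of means. Let $\tau=C\sqrt{\log(np)/n}$. Let $\hat S$ contain the predictors for which some estimated partial sum exceeds $\tau$ in absolute value.

We then find $(\hat\pi,\hat b)$, with each $\hat b_i$ supported on $\hat S$, that satisfies (3) and has partial sums within $2\tau$ of the estimates in each retained coordinate. For the class $\mathcal G$ we also impose (4). Let $\hat\Sigma$ be the corresponding matrix.

### 3.2 Removing the Nonconvex Directions

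Let $\mathcal K$ be the set of nondecreasing vectors in $[-2,2]^q$, regarded as step functions. Put $\hat\beta(h)=\sum_i h_i\hat b_i$, and let $\hat V(h)$ be the variance of $h$ under $\hat\pi$. Define

$$Q_\mu(h)=|\beta(h)|^2-\mu V(h),\qquad \hat Q_\mu(h)=|\hat\beta(h)|^2-\mu\hat V(h).$$

By (2), $Q_\mu(h)>0$ implies $R^2(h)>\mu$.

Since $\sum_i\hat b_i=0$, the Cauchy–Schwarz inequality gives

$$\{u^T\hat\beta(h)\}^2\le(u^T\hat\Sigma u)\,\hat V(h)\qquad\text{for all }u,h. \tag{5}$$

Suppose that $\Pi$ is an orthogonal projection with $\|(I-\Pi)\hat\Sigma(I-\Pi)\|\le1/64$. For $\mu\ge1/64$ and any $z$, the function

$$h\mapsto\hat Q_\mu(h)-|\Pi\hat\beta(h)-z|^2 \tag{6}$$

is concave, because its quadratic part is $|(I-\Pi)\hat\beta(h)|^2-\mu\hat V(h)\le0$. It therefore suffices to search over $z$.

LEMMA 3.2. *One can compute such a $\Pi$ and a list $\mathcal Z$ that comes within $\delta$ of every point of $\Pi\hat\beta(\mathcal K)$, in time $(np)^Ce^{C\mathcal H}$. Here*

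$$\mathcal H=s\log\{1+1/(s\delta)\}.$$

*When (4) is imposed, one may take $\mathcal H=\min\{s,\log(1/\delta)\}\log(1/\delta)$ instead.*

### 3.3 The Algorithm

Write $r_n=\sqrt{s\log(np)/n}$. The absolute constant $C_1$ below is fixed in the proof of Theorem 4.1.

**Algorithm 1** Global search for a monotone transformation

> **Input:** Data $\{\mathbf X_i,Y_i\}_{i=1}^n$, sparsity $s$, resolution $\delta$.
>
> (I) Compute $\hat S,\hat\pi,\hat b$ as in Section 3.1.
>
> (II) Compute $\Pi$ and $\mathcal Z$ as in Lemma 3.2.
>
> (III) For each multiple $\mu$ of $1/n$ in $[1/64,1]$ and each $z\in\mathcal Z$, maximize (6) over $\mathcal K$. Accept $\mu$ if one of these maxima exceeds $C_1r_n$.
>
> **Output:** The largest accepted value $\hat\mu$ and the maximizer $\hat h$ that caused its acceptance. The output is arbitrary if a step fails.

### 3.4 The Penalized Sample Problem

A related search applies to the SPOT-LASSO criterion of [12], for arbitrary data. Let $\|h\|_n=|h|/\sqrt n$, with inner product $\langle\cdot,\cdot\rangle_n$. Let $\Psi_j$ be a matrix of basis functions evaluated at the $j$th predictor. Let $\mathcal C$ be a polyhedral cone of centered vectors that are nondecreasing functions of the observed response, such as a cone of monotone splines. The problem is

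$$\min_{h\in\mathcal C,\ \|h\|_n=1,\ \beta_1,\ldots,\beta_p}\ \frac12\Big\|h-\sum_j\Psi_j\beta_j\Big\|_n^2+\lambda\sum_j\|\Psi_j\beta_j\|_n. \tag{7}$$

We replace $\|h\|_n=1$ by the linear constraint $\langle w,h\rangle_n=1$, for each $w$ in a fixed list. We solve the resulting convex programs, renormalize, and keep the best solution.

## 4 THEORETICAL PROPERTIES

The effect of the time budget is described by

$$\Phi_a(T,s)=\frac{T^{-a/s}}{(\log T)^2},\qquad \Gamma_a(T,s)=T^{-a/s}\exp\{-a\sqrt{\log T}\}.$$

THEOREM 4.1. *There are absolute constants $C_0,C,c>0$ such that the following holds for $n\ge2$, $1\le s\le p$ and $T\ge(np)^{C_0}$. With a suitable $\delta$, Algorithm 1 runs in time $T$ and, with probability at least $1-2/n$, satisfies*

*(a) $\mathcal E(\hat h)\le C\{r_n+\Phi_c(T,s)\}$ on $\mathcal P(p,s)$;*

*(b) $\mathcal E(\hat h)\le C\{r_n+\Gamma_c(T,s)\}$ on $\mathcal G(p,s)$, when (4) is imposed.*

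*The same bounds hold for $|\hat\mu-R_*^2|$.*

Call integer sequences $(p_n,s_n,T_n)$ *regular* if they are computable in time $O(T_n)$, if $T_n\ge np_n$, and if $\ell_n=\lceil\log_2T_n\rceil$ satisfies $\ell_n\le\ell_{n+1}\le2\ell_n$ for large $n$.

THEOREM 4.2. *Under the hypothesis named in each part, there are constants $s_0,c,C>0$ such that the following holds. Take regular sequences with $s_0\le s_n\le p_n$, and any estimator that runs in time $T_n$.*

*(a) Under Gap-ETH, for infinitely many $n$,*

$$\sup_{\mathcal P(p_n,s_n)}\mathbb P\{\mathcal E(\hat h)\ge c\,\Phi_C(T_n,s_n)\}>1/3.$$

*(b) Under ETH, for infinitely many $n$,*

$$\sup_{\mathcal G(p_n,s_n)}\mathbb P\{\mathcal E(\hat h)\ge c\,\Gamma_C(T_n,s_n)\}>1/3.$$

*Part (b) holds even when the predictors are known to be independent standard Gaussians, or independent standardized uniforms. In the uniform case it also holds when $R^2$ is defined with arbitrary additive functions, as in (1). Both parts hold for the absolute error of any time-$T_n$ estimator of the number $R_*^2$.*

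The computational terms in the two theorems agree up to the constants $c$ and $C$. We do not claim that the statistical term $r_n$ is optimal. To read the result, suppose that $p$ is polynomial in $n$ and $s\le\sqrt n$, so that $r_n=o(n^{-1/5})$.

- For bounded $s$, the rate $r_n$ is attained in polynomial time.
- If $s\to\infty$, however slowly, no polynomial-time estimator has a polynomial rate on either class.
- If $s\ge\log n$, the optimal rate on $\mathcal P$ is $(\log n)^{-2}$ for every sufficiently large polynomial budget.
- If $s\ge\sqrt{\log n}$, the corresponding rate on $\mathcal G$ is $\exp\{-\Theta(\sqrt{\log n})\}$.
- If $s\to\infty$, a loss of $n^{-1/5}$ on $\mathcal G$ takes time $n^{\Theta(\min\{s,\log n\})}$.

Theorem 4.2 also bears on Assumption 2 of [12], which postulates a pilot estimate of $h^*$. A monotone pilot with a polynomial rate in the supremum norm has a polynomial rate in $\mathcal E$. Under ETH, no polynomial-time pilot of this kind exists uniformly on $\mathcal G$ when $s\to\infty$. The additional model assumptions in [12] therefore cannot simply be dropped.

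For the sample problem, every fixed accuracy is attainable in polynomial time.

THEOREM 4.3. *(a) For $0<\varepsilon\le1$, a feasible point of (7) whose value is at most $1+\varepsilon$ times the minimum can be found by solving $n^{C/\sqrt\varepsilon}$ convex programs.*

*(b) Under Gap-ETH, for every sufficiently small fixed $\varepsilon$, the minimum cannot be approximated to within $\varepsilon$ in time $O(n^{c/\sqrt\varepsilon})$. This holds with $\lambda=0$, with $O_\varepsilon(\log n)$ linear predictors, and with $\mathcal C$ the full monotone cone.*

*(c) Approximating the minimum to inverse-polynomial accuracy is NP-hard. The same is true of the concordant monotone correlation*

$$\max_{h,h'\text{ nondecreasing}}\operatorname{corr}\{h(U),h'(U')\}$$

*of a rational probability table with totally ordered rows and columns.*

The minimum of (7) is at most $1/2$, so part (b) shows that the exponent in part (a) has the optimal order. Part (c) answers the question of Etesami and Gohari [10].

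Finally, hardness does not require a misspecified model.

THEOREM 4.4. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm estimates $R_*^2$ from samples to within $\varepsilon$, with probability $2/3$, in time polynomial in $p/\varepsilon$. This holds even if $\mathbf X$ is centered and orthonormal, $|\mathbf X|\le p^C$, and $Y=X_1+\sigma G$ with $G\sim N(0,1)$ independent of $\mathbf X$.*

## 5 HARD EXAMPLES

### 5.1 From Formulas to Polytopes

Fix a formula, a value of $\gamma$, and an integer $3\le k\le m$. Split the variables into $k$ groups, and pad each group with unused variables to size $d=\lceil m/k\rceil+1$. Identify the $N=2^d$ assignments of a group with the vertices of a regular $N$-gon $\mathcal D$ inscribed in the unit circle. Put

$$\kappa=4/N^2,\qquad \alpha=\gamma\kappa/(12D).$$

Distinct vertices have inner product at most $1-\kappa$. Also,

$$c\,\gamma\,2^{-2m/k}\le\alpha\le1/48. \tag{8}$$

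For $\theta=(\theta_1,\ldots,\theta_k)\in(\mathbb R^2)^k$, impose two kinds of inequalities.

1. For each group $j$ and each unit outer normal $u$ of $\mathcal D$, require $u^T\theta_j\le\cos(\pi/N)$.
2. For each clause, let $J$ be the set of groups that it meets. For each tuple of vertices $(x_j)_{j\in J}$ that violates it, require $\sum_{j\in J}x_j^T\theta_j\le|J|-\kappa$.

Write these *rows* as $a_i^T\theta\le c_i$, $i=1,\ldots,M$, and call $\theta$ *feasible* if it satisfies them all. Each $a_i$ has at most six nonzero entries, all in $[-1,1]$, and $1/2\le c_i\le3$. Each group occurs in at most $N+DdN^3\le\alpha^{-2}$ rows. Hence $k\le M\le k\alpha^{-2}$.

LEMMA 5.1. *If the formula is satisfiable, some feasible $\theta$ has $|\theta|^2=k$. If it is $\gamma$-unsatisfiable, $t\ge0$, and $a_i^T\theta\le tc_i+\xi_i$ for all $i$, then*

$$|\theta|^2\le(1-\alpha)kt^2+3|\xi|^2/\alpha.$$

### 5.2 From Polytopes to Monotone Transformations

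A *ladder* is a finitely supported real variable $U$, with a label $A=A(U)\in\mathbb R^{2k}$ and numbers $g,\omega>0$, that has three properties.

(L1) $\mathbb EU=0$, $\mathbb EA=\mathbb E(UA)=0$, $\mathbb EAA^T=gI$, and $v:=\mathbb EU^2\ge2gk/\alpha$.

(L2) For feasible $\theta$, the variable $U+\theta^TA$ is a nondecreasing function of $U$.

(L3) If $tU+\theta^TA+w(U)$ is a nondecreasing function of $U$, then $a_i^T\theta\le tc_i+\xi_i$ for all $i$, for some $\xi$ with $\omega|\xi|^2\le2\mathbb Ew^2$.

The next lemma rewards the directions $A$ slightly more than the direction $U$. The best monotone transformation must then move as far from $U$ as the polytope allows.

LEMMA 5.2. *Given a ladder, let $0<\eta\le\eta_0:=\alpha\omega/(6g)$ and $\Delta=\eta gk/v$. Suppose that $\mathbf X\in\mathbb R^{2k+1}$ is centered and orthonormal, and that for some $\nu>0$,*

$$\mathbb E(\mathbf X\mid U)=\sqrt\nu\,\big(U/\sqrt v,\ \sqrt{(1+\eta)/g}\,A\big). \tag{9}$$

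*With $U$ as the response, $R_*^2\ge\nu$ always, and*

$$\begin{aligned}R_*^2&\ge\nu\{1+(1-\alpha/2)\Delta\}&&\text{if the formula is satisfiable},\\ R_*^2&\le\nu\{1+(1-\alpha)\Delta\}&&\text{if it is $\gamma$-unsatisfiable}.\end{aligned}$$

We call the difference $\nu\alpha\Delta/2$ between these thresholds the *gap*. For $\eta=\eta_0$ it equals $\nu\alpha^2\omega k/(12v)$.

We build ladders from left to right and center $U$ at the end. A *block* is specified by a vector $a$, a coordinate set $J$ containing the support of $a$, and a spacing $W$. It consists of $2^{|J|+1}$ points of equal mass, each at distance $W$ from the preceding point. Its labels run through the $2^{|J|}$ ways of changing the signs of $a$ on $J$, starting with $a$, and then through the same list backwards. The last label is therefore $a$. A *stopper* is a point with label zero placed directly after a block. The first and last points of a ladder also have label zero.

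**Example 1.** (Orthonormal predictors) Fix an integer $1\le L\le k$. For each coordinate $j$, append the redundant row whose vector is $(\alpha^{-2}-\sum_i a_{ij}^2)^{1/2}e_j$ and whose right side is $\alpha^{-1}$. Distribute the resulting $M'=M+2k$ rows evenly over levels $l=0,\ldots,L-1$. Set

$$H=\lceil M'/L\rceil,\qquad \omega=1/(1000H),\qquad W=\alpha^{-2}.$$

Take the rows in increasing order of level. A row $i$ of level $l$ contributes a block with vector $2^la_i$, six coordinates and spacing $2^lW$, followed by a stopper at distance $2^lc_i$. Each of these 129 points has mass $\omega4^{-l}$. The last point of the ladder follows at distance $W$ and has mass $4^{-L}$. The first point receives the remaining mass.

Take $\eta=\eta_0$ and $\nu=1/(1+\eta)$. With an independent fair sign $B$, set

$$\mathbf X=\big(\sqrt\nu\,(U/\sqrt v+\sqrt\eta\,B),\ A/\sqrt g\big).$$

**Example 2.** (Independent predictors) Set $W=4k/\alpha$. Each original row contributes a block with vector $a_i$, all $2k$ coordinates and spacing $W$, followed by a stopper at distance $c_i$. These points have a common mass $\omega$ and total mass $1/4$. Let $g_j\le1/4$ be their contribution to $\mathbb EA_j^2$.

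Append one more block of total mass $1/4$, with vector $(\sqrt{1-4g_j})_j$, all coordinates and spacing $W$. The last point follows at distance $W$. The first and last points each have mass $1/4$.

Take $\eta=\eta_0$. Given $U$, draw independent signs $B_0,\ldots,B_{2k}$ with means

$$\mathbb E(B_0\mid U)=U/\sqrt{8v},\qquad \mathbb E(B_j\mid U)=\sqrt{(1+\eta)/2}\,A_j\quad(j\ge1).$$

Given the signs, draw $Z_j$ independently from the densities $(1+B_jz)/2$ on $[-1,1]$. Set $\mathbf X=\sqrt3\,(Z_0,\ldots,Z_{2k})$. For a Gaussian version, set $\mathbf X=(B_j|G_j|)_j$ with independent standard Gaussians $G_j$.

LEMMA 5.3. *Both examples satisfy the conditions of Lemma 5.2 with $\nu\ge1/24$. Their gaps are at least*

$$c\,\alpha^{12}L^2/k^2\quad\text{and}\quad c\,\alpha^{10}2^{-10k},$$

*respectively. In Example 2 the predictors are independent standardized uniforms, or independent standard Gaussians. In the uniform version, the best additive approximation to any function of $U$ is linear.*

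## 6 CONCLUSIONS

Requiring a monotone response transformation turns an eigenvalue problem into one whose attainable accuracy is governed by computing time. We have determined this dependence for orthonormal and sub-Gaussian predictors, up to constants in the exponents and conditionally on standard complexity hypotheses. The lower bounds concern the worst case and do not say that alternating algorithms fail on typical data. One open direction is to find the exact constants in the exponents. Another is to obtain the sharp statistical term for correlated predictors with unknown covariance.

## REFERENCES

[1] S. Aaronson, R. Impagliazzo, and D. Moshkovitz. 2014. AM with multiple Merlins. In *IEEE Conference on Computational Complexity*.

[2] G. Barbarino, N. Gillis, and D. Sossa. 2025. Computing cone-constrained singular values of matrices. arXiv:2504.04069.

[3] Q. Berthet and P. Rigollet. 2013. Complexity theoretic lower bounds for sparse principal component detection. In *Conference on Learning Theory*.

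[4] M. S. Birman and M. Z. Solomjak. 1967. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik* 2.

[5] G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan. 2025. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222.

[6] L. Breiman and J. H. Friedman. 1985. Estimating optimal transformations for multiple regression and correlation. *J. Amer. Statist. Assoc.* 80.

[7] Y. Deshpande, A. Montanari, and E. Richard. 2014. Cone-constrained principal component analysis. In *Advances in Neural Information Processing Systems*.

[8] I. Dinur. 2016. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128.

[9] E. Domanovitz and U. Erez. 2019. On the importance of asymmetry and monotonicity constraints in maximal correlation analysis. arXiv:1901.03590.

[10] O. Etesami and A. Gohari. 2015. On the monotone measure of correlation. arXiv:1511.04191.

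[11] N. Flammarion, C. Mao, and P. Rigollet. 2019. Optimal rates of statistical seriation. *Bernoulli* 25.

[12] Q. Huang and M. Zhu. 2017. SPOT: Sparse optimal transformations for high dimensional variable selection and exploratory regression analysis. In *KDD '17*.

[13] R. Impagliazzo, R. Paturi, and F. Zane. 2001. Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63.

[14] G. Kimeldorf, J. H. May, and A. R. Sampson. 1980. Concordant and discordant monotone correlations and their evaluation by nonlinear optimization. Report TR-80-20, University of Pittsburgh.

[15] C. Knauer, S. König, and D. Werner. 2013. Fixed parameter complexity and approximability of norm maximization. arXiv:1307.6414.

[16] J. B. Kruskal. 1965. Analysis of factorial experiments by estimating monotone transformations of the data. *J. Roy. Statist. Soc. B* 27.

[17] K.-C. Li. 1991. Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86.

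[18] G. Lugosi and S. Mendelson. 2019. Mean estimation and regression under heavy-tailed distributions: A survey. *Found. Comput. Math.* 19.

[19] P. Manurangsi and P. Raghavendra. 2017. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*.

[20] C. A. Tovey. 1984. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics* 8.

[21] S. A. Vavasis. 1992. Approximation algorithms for indefinite quadratic programming. *Mathematical Programming* 57.

[22] Y. Yi and M. Neykov. 2020. Non-sparse PCA in high dimensions via cone projected power iteration. arXiv:2005.07587.

[23] Y. Zhang, M. J. Wainwright, and M. I. Jordan. 2014. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *Conference on Learning Theory*.

## SUPPLEMENTARY MATERIALS

### A Explicit Nets

The sizes in the next lemma are known [4, 11]. We give the proof because the lists must be constructed efficiently.

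LEMMA A.1. *Let $0<\delta\le1$ and $n\ge2$.*

*(a) In time $e^{C/\delta}$ one can list a $\delta$-net, in $L^2[0,1]$, for the nondecreasing functions with values in $[-1,1]$.*

*(b) In time $n^{C/\delta}$ one can list a $\delta$-net, in $\|\cdot\|_n$, for the nondecreasing unit vectors of $\mathbb R^n$.*

*Proof.* (a) Choose the signs of the orthonormal Haar functions so that a nondecreasing function has nonnegative coefficients. Its coefficient on a dyadic interval $I$ is at most $|I|^{1/2}/2$ times its oscillation on $I$. Hence its $2^l$ coefficients at level $l$ sum to at most $2^{-l/2}$.

Choose $l_0$ with $2^{l_0}\asymp1/\delta$. Round the mean down to a multiple of $2^{-l_0}$, and every other coefficient down to a multiple of $u=2^{-3l_0/2}$. The squared error at level $l$ is at most $\min\{2^lu^2,2^{-l/2}u\}$. The total squared error is therefore at most $C4^{-l_0}$.

In units of $u$, level $l$ consists of $2^l$ nonnegative integers with sum at most $K_l=\lfloor2^{(3l_0-l)/2}\rfloor$. This is zero for $l>3l_0$. The logarithm of the number of choices at level $l$ is

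$$\log\binom{2^l+K_l}{K_l}\le C\,2^{l_0-|l-l_0|/2}(1+|l-l_0|).$$

These terms sum to at most $C2^{l_0}$. Enumerating all choices proves (a).

(b) Regard the vector as a step function $h$ on $[0,1]$. Put $L=\lceil\log_2n\rceil$, and cut at $2^{-l}$ and $1-2^{-l}$ for $1\le l\le L$. This gives $2L$ intervals, and adjacent lengths differ by a factor of at most two.

Let $m_I$ be the essential supremum of $|h|$ on $I$. The function is constant on the two end intervals. For any other $I$, monotonicity gives $|h|\ge m_I$ on a neighbor of $I$. Thus $\sum_I|I|m_I^2\le5$.

The integers $k_I=\lceil\sqrt{L|I|}\,m_I\rceil$ therefore satisfy $\sum_Ik_I^2\le14L$, which leaves $e^{CL}$ choices. For each choice, apply (a) on every $I$, rescaled to the bound $k_I/\sqrt{L|I|}$. The squared error is at most $\delta^2\sum_Ik_I^2/L\le14\delta^2$. Rescale $\delta$ and average the listed functions over the $n$ cells. ∎

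### B Proofs of the Upper Bounds

*Proof of Lemma 3.1.* The matrix $\Sigma$ is the covariance of the conditional mean of $\mathbf X$ given the slice, so $\Sigma\preceq I$. The rest of (3) is immediate. Under (D), put $u=b_i/\pi_i$. Jensen's inequality on the $i$th slice gives

$$\pi_i e^{|u|^2}\le\mathbb Ee^{u^T\mathbf X}\le e^{|u|^2/2}.$$

Thus $|b_i/\pi_i|^2\le2\log(1/\pi_i)$, and $\operatorname{tr}\Sigma\le2\sum_i\pi_i\log(1/\pi_i)\le2\log q$. ∎

*Proof of Lemma 3.2.* A ball of radius $R$ in $\mathbb R^r$ has a $\delta$-net consisting of the points of $(\delta/\sqrt r)\mathbb Z^r$ within $R+\delta$ of its center. By volume there are at most $\{C(1+R/\delta)\}^r$ of them, and they can be listed coordinate by coordinate.

In the general case take $\Pi=I$. By (3) and (5),

$$|\hat\beta(h)|^2\le\hat V(h)\le2\int_0^1h^2.$$

Average the net of Lemma A.1(a) over the slices, rescale it, and apply $\hat\beta$. For any $\delta_0\le1$, this gives a $\delta_0$-net of $\hat\beta(\mathcal K)$ of size $e^{C/\delta_0}$.

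If $s\delta\ge1$, take $\delta_0=\delta$. Otherwise take $\delta_0=1/s$ and refine each ball by a lattice net in $\mathbb R^{\hat S}$. (The algorithm stops if $|\hat S|>s$.) In both cases the logarithm of the size is at most $Cs\log\{1+1/(s\delta)\}$.

When (4) is imposed, let $\Pi$ project onto the eigenvectors of $\hat\Sigma$ with eigenvalue above $1/64$. Its rank is at most $\min\{s,128\log q\}$. The set $\Pi\hat\beta(\mathcal K)$ lies in a ball of radius two, so a lattice net gives the second bound. ∎

*Proof of Theorem 4.1.* We may assume that $r_n$ and $\delta$ are below small absolute constants, since $\mathcal E\le1$.

For a variable with variance at most one, a median of means errs by more than $C\sqrt{\log(1/a)/n}$ with probability at most $a$, provided $1\le\log(1/a)\le cn$ [18]. There are at most $n(p+1)$ partial sums. With probability at least $1-1/n$, all their estimates are therefore within $\tau$ of the truth. Chebyshev's inequality also bounds all the data by $np$ with probability at least $1-1/n$, so they can be read in polynomial time. We work on these events.

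By (B), $\hat S\subseteq S$. The true $(\pi,b)$, restricted to $\hat S$, is feasible in step (I). Shrinking it slightly towards $(1/q,0)$ satisfies the inequalities with an inverse-polynomial margin, so this step takes polynomial time.

For $j\in S\setminus\hat S$, the true partial sums are at most $2\tau$ in absolute value. The partial sums of $\hat\pi-\pi$ are thus at most $3\tau$ in absolute value, and those of $\hat b-b$ have norm at most $3\sqrt s\,\tau$. For $h\in\mathcal K$, both $h$ and $h^2$ have total variation at most eight, and $|\beta(h)|,|\hat\beta(h)|\le2$. Summation by parts gives an absolute constant $C_1$ with

$$\sup_{h\in\mathcal K,\ 0\le\mu\le1}|\hat Q_\mu(h)-Q_\mu(h)|\le C_1r_n. \tag{10}$$

If $h$ causes $\mu$ to be accepted, then $Q_\mu(h)>0$ by (10). Hence $\hat\mu<R^2(\hat h)\le R_*^2$.

Conversely, let $\bar h\in\mathcal K$ consist of the conditional means of $h^*$ on the slices. The oscillations of $h^*$ on the slices sum to at most four, so

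$$\mathbb E(h^*-\bar h)^2\le32/q\le(6\delta^2)^2.$$

Bessel's inequality gives $|\beta(\bar h)|^2\ge R_*^2-12\delta^2$, and $V(\bar h)\le1$. For the point $z\in\mathcal Z$ nearest to $\Pi\hat\beta(\bar h)$, the value of (6) at $\bar h$ is at least $R_*^2-\mu-13\delta^2-C_1r_n$. Every grid value below $R_*^2-13\delta^2-2C_1r_n$ is therefore accepted. Since $R_*^2\ge1/32$, such values exist, and

$$\mathcal E(\hat h)\le R_*^2-\hat\mu\le C(r_n+\delta^2).$$

It remains to choose $\delta$. Put $\ell=\log T$. For large $C_0$, the running time is at most $T$ whenever $\mathcal H\le c\ell$.

For (a), take $1/\delta=s(e^{c\ell/s}-1)$. The inequality $e^x-1\ge xe^{x/2}$ gives $\delta^2\le C\Phi_c(T,s)$. For (b), take $\log(1/\delta)=c\max\{\sqrt\ell,\ell/s\}$, which gives $\delta^2\le\Gamma_c(T,s)$. If the chosen value is below $n^{-1/4}$, use $n^{-1/4}$ instead, for which $\delta^2\le r_n$. ∎

### C Proofs for the Hard Examples

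*Proof of Lemma 5.1.* A satisfying assignment gives a tuple of vertices $\theta$ with $|\theta|^2=k$. It differs from each forbidden tuple in at least one group, so it is feasible.

For the second claim, let $\zeta_j$ be $\sqrt2$ times the largest $|\xi_i|$ among the polygon rows of group $j$, and put $t_j=t+\zeta_j$. Then $\sum_j\zeta_j^2\le2|\xi|^2$. Since $\cos(\pi/N)\ge1/\sqrt2$, we have $\theta_j\in t_j\mathcal D$.

Let the vertex $x_j$ maximize $x^T\theta_j$, and put $\phi_j=t_j-x_j^T\theta_j\ge0$. Writing $\theta_j$ as $t_j$ times a convex combination of vertices shows that

$$|\theta_j|^2\le t_j\,x_j^T\theta_j\le t_j^2-t\phi_j. \tag{11}$$

The assignment $(x_1,\ldots,x_k)$ violates at least $\gamma m$ clauses. Each of them has its own row $i$, which gives $\sum_{j\in J}\phi_j\ge t\kappa-|\xi_i|$. Consequently,

$$t\sum_{j\in J}\phi_j\ge\kappa t^2/2-\xi_i^2/(2\kappa).$$

Each group meets at most $Dd$ clauses, and $d\le3m/k$. Summing over the violated clauses gives

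$$t\sum_j\phi_j\ge2\alpha kt^2-|\xi|^2/\kappa.$$

On the other hand, $\sum_jt_j^2\le(1+\alpha)kt^2+2(1+1/\alpha)|\xi|^2$. Sum (11) over $j$ and use $2+1/\kappa\le1/\alpha$. ∎

*Proof of Lemma 5.2.* Write a centered nondecreasing $h$ as $tU+\theta^TA+w$, with $w$ orthogonal to $1$, $U$ and $A$. Two nondecreasing functions of $U$ have nonnegative covariance, so $t\ge0$. By (L1) and (9),

$$V(h)=t^2v+g|\theta|^2+\mathbb Ew^2,\qquad |\beta(h)|^2/\nu-V(h)=\eta g|\theta|^2-\mathbb Ew^2. \tag{12}$$

The choice $h=U$ gives $R^2(h)=\nu$.

If the formula is satisfiable, take $t=1$, $w=0$ and the feasible $\theta$ of Lemma 5.1. This $h$ is nondecreasing by (L2), and

$$R^2(h)/\nu-1=\frac{\eta gk}{v+gk}\ge(1-\alpha/2)\Delta.$$

If the formula is $\gamma$-unsatisfiable, (L3) and Lemma 5.1 bound the last expression in (12) by

$$(1-\alpha)\eta gkt^2+(\eta/\eta_0-1)\mathbb Ew^2\le(1-\alpha)\Delta V(h).\qquad∎$$

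*Proof of Lemma 5.3.* Within a block, each sign pattern occurs at two points that are symmetric about the block's center. Hence, for every nonempty coordinate set $F$,

$$\mathbb E\prod_{j\in F}A_j=0,\qquad \mathbb E\Big[U\prod_{j\in F}A_j\Big]=0. \tag{13}$$

The appended rows, or the appended block, make the diagonal of $\mathbb EAA^T$ constant. Thus $\mathbb EAA^T=gI$, with $g=128\omega\alpha^{-2}$ in Example 1 and $g=1/4$ in Example 2. In both cases $\eta_0\le1$.

A feasible $\theta$ has entries in $[-1,1]$, and the spacing of each block is at least twice the $\ell_1$ norm of its vector. The function $U+\theta^TA$ can therefore decrease only on entering a stopper. Its increment there is $2^l(c_i-a_i^T\theta)\ge0$, where $l=0$ in Example 2. This proves (L2).

Let $u$ be the last point of the block of row $i$, and $u'$ its stopper. Monotonicity between these two points gives the inequality in (L3) with $\xi_i=2^{-l}\{w(u')-w(u)\}$. Both points have mass $\omega4^{-l}$, and different rows use different points. So $\omega|\xi|^2\le2\mathbb Ew^2$.

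*Example 1.* The blocks and stoppers have total mass at most $129H\omega\cdot4/3<1/4$. The first point $u_0$ thus has mass at least $1/4$, which implies

$$\tfrac14\mathbb E(U-u_0)^2\le v\le\mathbb E(U-u_0)^2.$$

A point of level $l$ lies between $2^lW$ and $C2^lWH$ from $u_0$, and level $l$ has mass at most $4^{-l}$. The last point lies within $C2^LWH$ of $u_0$. It follows that

$$32\omega kW^2\le v\le CLW^2H^2.$$

The lower bound is at least $2gk/\alpha$, which completes (L1). Since $H\le6k/(\alpha^2L)$, the upper bound gives $\omega k/v\ge c\alpha^{10}L^2/k^2$, and hence the stated gap. Orthonormality and (9) follow directly from the definition of $\mathbf X$, and $\nu\ge1/2$.

*Example 2.* The end points have mass $1/4$, so $|U|\le2\sqrt v$ and $v\ge W^2/16\ge2gk/\alpha$. This completes (L1). Since also $|A_j|\le1$, the prescribed means of the signs lie in $[-1,1]$.

There are at most $CM4^k$ points, and consecutive points are at most $W$ apart. So $v\le CM^216^kW^2$ and $\omega\ge c/(M4^k)$. These bounds give $\omega k/v\ge c\alpha^8k^{-4}2^{-6k}$, and hence the stated gap.

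By (13) and $\mathbb EU=0$, every nonempty product of the signs $B_0,\ldots,B_{2k}$ has mean zero. The signs are therefore independent and fair. This gives the claimed distribution of $\mathbf X$ in both versions. We have $\mathbb E(\sqrt3Z_j\mid B_j)=B_j/\sqrt3$ and $\mathbb E|G_j|=\sqrt{2/\pi}$. Thus (9) holds with $\nu=1/24$ in the uniform version and $\nu=1/(4\pi)$ in the Gaussian version.

Finally, for independent predictors, the best additive approximation to a centered $h(U)$ is $\sum_j\mathbb E(h\mid Z_j)$. Here

$$\mathbb E(h\mid Z_j)=\mathbb E(hB_j)\,\mathbb E(B_j\mid Z_j)=\mathbb E(hB_j)\,Z_j,$$

which is linear. ∎

### D Proof of Theorem 4.2

We use Example 1 with $L=1$ for (a), and Example 2 with $\gamma=1/m$ for (b).

*Membership in the classes.* Partition $[0,1]$ into consecutive intervals whose lengths are the masses of $U$. Given $(U,\mathbf X)$, draw $Y$ uniformly from the interval of $U$. Then $Y$ is uniform, and $U$ is a nondecreasing function of $Y$.

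Replacing $h(Y)$ by $\mathbb E\{h(Y)\mid U\}$ preserves monotonicity and every covariance with a function of $\mathbf X$. It does not increase the variance. So $R_*^2$ is unchanged and is attained by a function of $U$. Both end points have mass at least $1/4$, so the standardized optimizer is bounded by two.

If $2k+1\le s$, padding with independent predictors gives a member of $\mathcal P(p,s)$ in case (a) and of $\mathcal G(p,s)$ in case (b).

*The reduction.* Let $K\ge3$ be an integer to be chosen, and put $s_0=2K+1$. Given a formula with $m$ large, find the largest $n$ with $K\ell_n\le m$. Then $T_n\le2^{m/K}$ and $m\le2K\ell_n$. Take

$$k=\min\{\lfloor(s_n-1)/2\rfloor,\ m\}\ \text{ in (a)},\qquad k=\min\{\lfloor(s_n-1)/2\rfloor,\ \lceil\sqrt m\,\rceil\}\ \text{ in (b)}.$$

In both cases $k\ge K$.

In (a), $m/k\le1+3m/s_n$. By (8) and Lemma 5.3, the gap is at least

$$c\,m^{-2}2^{-24m/k}\ge c'\,\Phi_{C'}(T_n,s_n).$$

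In (b), $m/k\le\sqrt m+3m/s_n$, and the gap is at least

$$c\,m^{-10}2^{-20m/k-10k}\ge c'\,\Gamma_{C'}(T_n,s_n).$$

Here $c'$ and $C'$ depend on $K$.

Suppose that the theorem fails with the constants $c'/4$ and $C'$. For all large $n$, some estimator then has loss below a quarter of the gap with probability at least $2/3$. Simulate a sample and run this estimator. Compute $R^2(\hat h)$ to within an eighth of the gap, and compare it with the midpoint of the two thresholds in Lemma 5.2.

A $\gamma$-unsatisfiable formula is always rejected, since $R^2(\hat h)\le R_*^2$. A satisfiable formula is accepted with probability at least $2/3$, less the simulation error. An estimator of $R_*^2$ can be compared with the midpoint directly. Repetition reduces the error probability in either case.

*Running time.* The masses of $U$ are rational. The other numbers in the construction come from arithmetic, square roots and trigonometric functions, and can be computed in time polynomial in the size of the example and the number of bits required. The estimator reads at most $T_n$ bits, so its run can be simulated with error probability $1/100$ and polynomial overhead. The variance of $\hat h$ and its integrals over the intervals are rationals of polynomial length, so $R^2(\hat h)$ can be evaluated with polynomial overhead too.

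The total time is therefore a fixed polynomial in $m$, $\alpha^{-1}$, $T_n$ and, in case (b), $4^k$. By (8) it is $2^{Cm/K+o(m)}$, with $C$ independent of $K$. Choosing $K>C/c_*$ contradicts the relevant part of Assumption 2. The statement about additive functions follows from the last part of Lemma 5.3. ∎

### E Proof of Theorem 4.3

(a) Sort the observations by response. Take the list in Lemma A.1(b) with $\delta^2=\varepsilon/2$, and normalize its nonzero members. If $(h^*,\beta^*)$ solves (7), some member $w$ has $\langle w,h^*\rangle_n\ge\sqrt{1-\delta^2}$.

Multiplying $(h,\beta)$ by $t>0$ multiplies the objective by at most $\max\{1,t^2\}$. The convex program with constraint $\langle w,h\rangle_n=1$ therefore has value at most $(1-\delta^2)^{-1}\le1+\varepsilon$ times the minimum of (7). Its solution has $\|h\|_n\ge1$, so dividing $(h,\beta)$ by $\|h\|_n$ does not increase the objective.

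(b) Use Example 1 with $k=m$, so that $\alpha$ is a constant. Take $L=\lceil C\sqrt\varepsilon\,m\rceil$, with $C$ large enough that the gap is at least $8\varepsilon$. For small $\varepsilon$ we have $L\le k$.

All masses of $(U,B)$ are multiples of $1/n$, where $n=2\cdot4^L/\omega$. The example is thus the empirical distribution of $n$ observations. Since $1/\omega=O(\varepsilon^{-1/2})$, we have $2L\le\log_2n\le3L$ for large $m$.

Replace $U$ by its rank, and round $\mathbf X$ to within $n^{-2}$. The Gram matrix was the identity, so the projection onto the columns changes by $o(1)$. For $\lambda=0$, the minimum of (7) is then $(1-R_*^2)/2+o(1)$. An approximation to within $\varepsilon$ decides the gap problem. The total time is $n^{C+c/\sqrt\varepsilon}\le2^{C(\sqrt\varepsilon+c)m}$, which contradicts Gap-ETH when $c$ and $\varepsilon$ are small.

(c) Satisfiability with bounded occurrences is NP-complete [20]. Use Example 1 with $k=m$, $L=1$ and $\gamma=1/m$. Its size and the reciprocal of its gap are polynomial in $m$. Rounding as in (b), to a sufficiently fine inverse-polynomial precision, proves the first claim.

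For the second claim, let $\pi$ be the distribution of $U$. Let $\psi(u)$ be a rational approximation to $\mathbb E(\mathbf X\mid U=u)$, recentered so that $\mathbb E\psi(U)=0$. Take a polynomially bounded integer $K\ge2\max_u|\psi(u)|^2$, and define the table

$$\mathbb P(U=u,U'=u')=\pi(u)\pi(u')\{1+\psi(u)^T\psi(u')/K\}.$$

Both marginals equal $\pi$. For standardized $h$ and $h'$, the correlation is $\mathbb E(h\psi)^T\mathbb E(h'\psi)/K$. By the Cauchy–Schwarz inequality, its maximum over nondecreasing pairs is attained with $h=h'$. It therefore equals $R_*^2/K$, up to the rounding error. ∎

### F Proof of Theorem 4.4

Use the ladder from the proof of Theorem 4.3(c), but leave $\eta\le\eta_0$ free. Then $p=2m+1$, the quantities $v$ and $|\mathbf X|$ are at most $m^C$, and the gap is at least $\eta m^{-C}$. Put

$$\sigma_0=1/(m\sqrt v),\qquad Z=\sqrt\eta\,B+\sigma_0G,\qquad Y=\sqrt\nu\,(U/\sqrt v+Z),$$

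and require $\eta\le\sigma_0^2$. Then $Y=X_1+\sqrt\nu\,\sigma_0G$, as required. We compare the optimal values $R_U^2$, $R_{\rm lex}^2$ and $R_Y^2$ for three responses: $U$, the lexicographically ordered pair $(U,Z)$, and $Y$.

The difference $\mathbb E(\mathbf X\mid U,Z)-\mathbb E(\mathbf X\mid U)$ has only one nonzero coordinate, namely $\sqrt{\nu\eta}\tanh(\sqrt\eta\,Z/\sigma_0^2)$. Its second moment is at most $\zeta^2:=2\eta^2/\sigma_0^2$. If a centered $h(U,Z)$ is lexicographically nondecreasing, then $\bar h=\mathbb E(h\mid U)$ is nondecreasing, and

$$|\beta(h)|\le R_U\|\bar h\|+\zeta\|h-\bar h\|\le(R_U^2+\zeta^2)^{1/2}\|h\|.$$

Hence $R_U^2\le R_{\rm lex}^2\le R_U^2+\zeta^2$.

The support points of $U$ are at least $1/2$ apart. The lexicographic order thus agrees with the order of $Y$ on the event $|Z|<1/(4\sqrt v)$, whose complement has probability at most $Ce^{-cm^2}$. For either order, the optimal value equals

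$$\sup_{|u|=1}\ \sup_{h\text{ nondecreasing}}\ \mathbb E\{2h\,u^T\mathbf X-h^2\}.$$

Truncating $h$ at $\pm\max|\mathbf X|$ does not decrease this expectation. A bounded function that is monotone for one order can be changed outside the above event so that it is monotone for the other, with the same bound. Therefore $|R_Y^2-R_{\rm lex}^2|\le m^Ce^{-cm^2}$.

Take $\eta=m^{-C'}$ with $C'$ large. The gap is linear in $\eta$, whereas $\zeta^2$ is quadratic in $\eta$. For large $m$, the difference $|R_Y^2-R_U^2|$ is thus less than a quarter of the gap, which is inverse-polynomial in $m$. An estimator running in time polynomial in $p/\varepsilon$ would decide satisfiability in randomized polynomial time. ∎
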